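# Quadratic convergence of a Newton-type method for singular controls in a polytope with commuting critical directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Josephy–Newton method for the maximum principle of a control-affine Mayer problem with free terminal state, any number of inputs, and a polytope as control set. We assume that the control fields commute along the faces where the Hamiltonian is maximal, that a strengthened Legendre–Clebsch condition holds, and that the first and second variations jointly grow in Goh's norm. The number and order of the arcs are arbitrary, and several inputs may be singular at once. The subproblems are locally solvable, and the iteration with steps chosen near the reference control converges locally Q-quadratically. This holds in $W^1_1\times L_1$ for vector fields of class $C^{3,1}$, and in the uniform norm of state and adjoint for $C^{2,1}$ data with constant control fields. An example shows that commutation along the reference trajectory alone is not enough.

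*Mathematics Subject Classification.* 49M15, 49K40, 49K15.

*Key words and phrases.* Singular control, several inputs, Josephy–Newton method, Goh transformation, error bound.

## 1. Introduction

When the control enters the dynamics linearly and takes values in a polytope, the maximum principle assigns to each time a face of the polytope. On bang arcs this face is a vertex. On singular arcs it has positive dimension, and the second variation is at best coercive in the $L_2$ norm of the control primitive and its terminal value [2, 12]. The Newton remainder is not quadratically small in this norm, so the usual convergence proofs do not apply.

Newton methods are well understood when the second variation is coercive in the control itself; see [11] and its references. Bang-bang solutions are treated in [16, 17], and related error bounds in [15]. For singular arcs, the shooting method of Aronna, Bonnans and Martinon [3] converges quadratically, also with several inputs, but the sequence of arcs must be supplied in advance. For one input with bang-singular-bang structure, Felgenhauer proved $L_1$ stability [8] and discretization estimates [9] by showing that this structure persists. In [10, Theorem 3.6] she proved that the Josephy–Newton method converges if, in addition, the control field is constant. The order obtained there is $3/2$, for state and adjoint in $L_2$. Rates for the controls and state-dependent control fields were left open.

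We address two questions: (i) is the convergence quadratic, and does it include the controls; (ii) does it persist for several inputs with an arbitrary arrangement of arcs? Both answers are positive under the assumptions of Section 2: commutation along the maximizing faces, a Legendre–Clebsch condition, and a growth condition.

The main difficulty arises when several inputs are singular together. They are then coupled through the Legendre–Clebsch matrix, and the sign arguments available for a scalar switching function break down. In Section 3 we replace them by a convex body that is invariant under projections along the edges of the polytope. This gives Lipschitz error bounds for the control primitive in $L_\infty$ and for the control in $L_1$ (Theorem 3.4).

Section 4 combines the error bounds with solvability of the subproblems, following the general pattern of [4]. The main result is Theorem 4.3. For steps chosen near the reference control, it gives local quadratic convergence if the vector fields are $C^{3,1}$ or the control fields are constant, and superlinear convergence for all $C^{2,1}$ data. The assumptions of [10] imply ours, and the inexact iteration proposed there is covered as well (Corollary 4.4). Section 5 gives a class of applications and a counterexample. We do not treat terminal constraints or nonpolyhedral control sets.

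**Notations.** We write $\|\cdot\|_q$ for the norm of $L_q$, $(\cdot,\cdot)$ for the $L_2$ product, and $W^l_q$ for Sobolev spaces, with $\|w\|_{1,1}=\|w\|_\infty+\|\dot w\|_1$. A function is $C^{l,1}$ if its derivatives of order $l$ are locally Lipschitz. Jacobians are denoted by $D$, and $[f,g]=Dg\,f-Df\,g$. For a convex set $F$, $N_F$ is the normal cone (empty outside $F$), $\operatorname{lin}F$ is the span of $F-F$, and $|F|$ is the diameter. The constant $C$ may change from line to line.

## 2. Problem formulation. Assumptions

Let $U\subset\mathbb R^m$ be a convex polytope with more than one point. The problem is

$$
\text{(CP)}\qquad \min\ k(x(1))\quad\text{subject to}\quad \dot x=f(x)+G(x)u,\quad x(0)=x_{\rm in},\quad u(t)\in U\ \text{ a.e. on }[0,1],
$$

with $x(t)\in\mathbb R^n$. Measurable $U$-valued controls are called admissible.

**(H0)** *The functions $f,G,k$ are of class $C^{2,1}$.*

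Put $H=p^T(f(x)+G(x)u)$, $w=(x,p)$ and $s(w)=G(x)^Tp$, and define

$$
\begin{aligned}
X(w,u)&=(f+Gu,\,-\nabla_xH)=X_0(w)+X_1(w)u,\\
b(w,u)&=Ds(w)X(w,u)=b_0(w)+b_1(w)u .
\end{aligned}
$$

Both functions are $C^{1,1}$, and $e^Tb(w,u)=p^T[f+Gu,Ge](x)$ for $e\in\mathbb R^m$. As in [10], we write the maximum principle with a differential equation for the switching function $\sigma=s(w)$:

$$
\text{(VI)}\qquad
\begin{aligned}
&\dot w=X(w,u), && x(0)=x_{\rm in},\quad p(1)=-\nabla k(x(1)),\\
&\dot\sigma=b(w,u), && \sigma(1)=s(w(1)),\\
&\sigma\in N_U(u) && \text{a.e.}
\end{aligned}
$$

Fix a solution $(w^*,u^*,\sigma^*)$. For a control $u$ we always write

$$
v=u-u^*,\qquad y(t)=\int_0^tv\,d\tau,\qquad \gamma(v)=\|y\|_2^2+|y(1)|^2 .
$$

Let $A=D_wX(w^*,u^*)$, and consider the linear problem for $\xi=(\xi_x,\xi_p)$,

$$
\dot\xi=A\xi+r,\qquad \xi_x(0)=0,\qquad \xi_p(1)+\nabla^2k(x^*(1))\xi_x(1)=r_1. \tag{2.1}
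$$

The equation for $\xi_x$ does not contain $\xi_p$, so (2.1) is uniquely solvable. Gronwall's inequality, applied to $\xi-\int_0^\cdot r$, gives

$$
\|\xi\|_\infty\le C\Big(\max_t\Big|\int_0^t r\Big|+|r_1|\Big),\qquad \|\xi\|_{1,1}\le C(\|r\|_1+|r_1|). \tag{2.2}
$$

Denote by $Sv=(z,q)$ the solution for $r=X_1(w^*)v$ and $r_1=0$. The linearized switching function $\Lambda v=Ds(w^*)Sv$ satisfies

$$
\tfrac{d}{dt}\Lambda v=D_wb(w^*,u^*)Sv+b_1(w^*)v. \tag{2.3}
$$

Integrating the derivative of $q^Tz$ identifies the second variation:

$$
Q(v):=-(\Lambda v,v)=z(1)^T\nabla^2k\,z(1)-\int_0^1\big(z^T\nabla^2_{xx}H\,z+2z^T\nabla^2_{xu}H\,v\big)\,dt .
$$

Goh's variable $\theta=Sv-X_1(w^*)y$ solves (2.1) with $|r|\le C|y|$ and $|r_1|\le C|y(1)|$. Hence

$$
\|\theta\|_{1,1}\le C\gamma(v)^{1/2},\qquad \|Sv\|_\infty+\|\Lambda v\|_\infty\le C\|y\|_\infty,\qquad \|Sv\|_{1,1}\le C\|v\|_1. \tag{2.4}
$$

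Let $F(t)$ be the face of $U$ on which $u\mapsto\sigma^*(t)^Tu$ is maximal.

**(H1)** (commutation) *For every $t\in[0,1]$ and all $e,e'\in\operatorname{lin}F(t)$, the bracket $[Ge,Ge']$ vanishes in a neighborhood of $x^*(t)$.*

This holds if the columns of $G$ commute. It holds for every $G$ if each $F(t)$ is a vertex or an edge.

Choose $u_t\in F(t)$. Let $F^\pm(t)$ be the face of $F(t)$ on which $u\mapsto\pm b(w^*(t),u_t)^Tu$ is maximal, and put

$$
L(t)=\operatorname{lin}F^+(t)+\operatorname{lin}F^-(t).
$$

**(H2)** (Legendre–Clebsch condition) *For every $t\in[0,1]$ and all $e\in L(t)\setminus\{0\}$,*
$$p^*(t)^T[Ge,[f+Gu_t,Ge]](x^*(t))>0 .$$

By (H1), neither $F^\pm(t)$ nor this expression depends on the choice of $u_t$. For a box, $L(t)$ is spanned by the coordinate directions with $\sigma_i^*(t)=\dot\sigma_i^*(t)=0$. Thus (H2) asks nothing of a component that switches transversally.

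For $\eta>0$, let $F_\eta(t)$ be the convex hull of the vertices $a$ of $U$ with $\sigma^*(t)^Ta\ge\max_{u\in U}\sigma^*(t)^Tu-\eta$. Set

$$
\mathcal U_\eta=\{u:\ u(t)\in F_\eta(t)\text{ a.e.},\ \|y\|_\infty\le\eta\}.
$$

**(H3)** (growth condition) *There are $\alpha,\eta>0$ such that*
$$-(\sigma^*,v)+Q(v)\ge\alpha\gamma(v)\qquad\text{for all }u\in\mathcal U_\eta .$$

This is the joint growth condition of Osmolovskii and Veliov [15], with $\|v\|_1^2$ weakened to $\gamma(v)$. It persists when $\eta$ is decreased. Since $-(\sigma^*,v)\ge0$, it holds in particular if $Q\ge\alpha\gamma$ on $\mathcal U_\eta-u^*$.

## 3. Error bounds for the linearized inequality

### 3.1. A model system

In this subsection $L$ is a Euclidean space with scalar product $\langle\cdot,\cdot\rangle$, and $\mathcal E=-\mathcal E$ is a finite set of unit vectors in $L$. Let $\Pi_e$ be the orthogonal projection onto $e^\perp$.

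The first lemma is a form of the known boundedness of successive projections onto finitely many hyperplanes [1, 14]. We include a proof of the version we need.

**Lemma 3.1.** *There is a compact convex set $K\subset L$ containing the unit ball such that, for all $e\in\mathcal E$, we have $\Pi_eK\subset K$ and*

$$
\zeta\in K,\quad \nu\in N_K(\zeta),\quad \langle e,\nu\rangle>0\quad\Longrightarrow\quad\langle e,\zeta\rangle\ge1. \tag{3.1}
$$

*Proof.* Put $T_e\zeta=\Pi_e\zeta+e$. For a word $W=(e_1,\dots,e_l)$ with letters in $\mathcal E$, let $T_W=T_{e_l}\circ\dots\circ T_{e_1}$, and define $\Pi_W$ likewise. Then $T_W\zeta=\Pi_W\zeta+T_W0$.

We claim that there are $r_i<\infty$ and $q_i<1$ such that
$$|T_W0|\le r_i,\qquad |\Pi_W\zeta|\le q_i|\zeta|\quad(\zeta\in Z)$$
whenever the letters of $W$ span a space $Z$ of dimension at most $i$. For $i=0$ take $r_0=q_0=0$.

Let $\dim Z=i\ge1$. Call a word a block if it spans $Z$ while the letters preceding its last letter $e$ span a proper subspace $Z'$. For a block, $|T_W0|\le r_{i-1}+1$. Since $e\notin Z'$, the norm of $\Pi_e$ on the line $Z\cap Z'^\perp$ is at most some $q'<1$. There are finitely many pairs $(Z',e)$, so one $q'$ serves for all. If $\zeta\in Z$ is a unit vector whose component in $Z'$ has length $\tau$, then

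$$
|\Pi_W\zeta|\le\min\Big\{\big(1-(1-q_{i-1}^2)\tau^2\big)^{1/2},\ \tau+q'\Big\}.
$$

The maximum of the right-hand side over $\tau\in[0,1]$ is less than one. Choose $q_i\in[q_{i-1},1)$ above it. Every word spanning $Z$ consists of one or more blocks followed by a word of smaller span. The claim follows with $r_i=(r_{i-1}+1)/(1-q_i)+r_{i-1}$.

Let $K$ be the closed convex hull of all $T_W\zeta$ with $|\zeta|\le1$, the empty word included. It is compact and invariant under each $T_e$, hence under $\Pi_e=(T_e+T_{-e})/2$. Finally, (3.1) follows from
$$0\ge\langle\nu,T_e\zeta-\zeta\rangle=(1-\langle e,\zeta\rangle)\langle e,\nu\rangle.\qquad\square$$

Let $\mathcal C(\rho)$ be the convex cone generated by the $e\in\mathcal E$ with $\langle e,\rho\rangle\ge0$.

**Lemma 3.2.** *There is a constant $C_0$, depending only on $L$ and $\mathcal E$, with the following property. Let $I$ be a compact interval, and let $\rho,y\in W^1_1(I;L)$ and $h\in L_\infty(I;L)$ satisfy*

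$$
\dot\rho=y+h,\qquad \dot y\in\mathcal C(\rho)\qquad\text{a.e.} \tag{3.2}
$$

*Then*

(i) $|y(t)|\le C_0(\|h\|_\infty+\ell^{-1}\|\rho\|_\infty)$ *whenever* $[t-\ell,t+\ell]\subset I$;

(ii) $\|\dot y\|_1\le C_0(\|\dot h\|_1+\|\dot\rho\|_\infty)$ *if* $h\in W^1_1$.

The proof uses an inequality of Kato type, as in the scalar $L_1$ theory [5, 13], with the support function of $K$ in place of the absolute value. Convex homogeneous functions adapted to a family of subspaces play a similar role in scattering theory [18].

*Proof.* By Carathéodory's theorem, $\dot y(t)$ is a nonnegative combination of linearly independent generators of $\mathcal C(\rho(t))$. Taking the first suitable subset of $\mathcal E$ in a fixed list, we obtain

$$
\dot y=\sum_{e}\lambda_ee,\qquad 0\le\lambda_e\in L_1,\qquad \lambda_e\langle e,\rho\rangle\ge0 .
$$

If $\Psi:L\to\mathbb R$ is convex, $\varphi\in W^2_1$, and $\nu(t)\in\partial\Psi(\varphi(t))$ is measurable, then

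$$
(\Psi\circ\varphi)''\ge\langle\nu,\ddot\varphi\rangle\qquad\text{in the sense of distributions.} \tag{3.3}
$$

Indeed, the subgradient inequality gives this for symmetric second difference quotients, and those of $\varphi$ converge to $\ddot\varphi$ locally in $L_1$.

Put $\kappa=\max_K|\zeta|$ and $\Phi(\rho)=\max_K\langle\zeta,\rho\rangle$, so that $|\rho|\le\Phi(\rho)\le\kappa|\rho|$. Let $\zeta(\rho)\in\partial\Phi(\rho)$ be the maximizer of least norm. It is a Borel function of $\rho$, being the limit of the projections of $l\rho$ onto $K$ as $l\to\infty$. We have

$$
\langle e,\zeta(\rho)\rangle\ge1\ \text{ if }\langle e,\rho\rangle>0,\qquad \langle e,\zeta(\rho)\rangle=0\ \text{ if }\langle e,\rho\rangle=0. \tag{3.4}
$$

The first statement is (3.1). The second holds because $\Pi_e\zeta(\rho)$ is then also a maximizer.

*Proof of* (ii). Here $\ddot\rho=\dot y+\dot h$. Split $\dot y=v_++v_0$ into the terms with $\langle e,\rho\rangle>0$ and those with $\langle e,\rho\rangle=0$. By (3.3) and (3.4),
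$$(\Phi\circ\rho)''\ge|v_+|-\kappa|\dot h| .$$
Since $|(\Phi\circ\rho)'|\le\kappa\|\dot\rho\|_\infty$, it follows that $\|v_+\|_1\le2\kappa\|\dot\rho\|_\infty+\kappa\|\dot h\|_1$.

Almost everywhere on $\{\langle e,\rho\rangle=0\}$ we have $\langle e,\ddot\rho\rangle=0$. Thus $\langle v_0,v_0+v_++\dot h\rangle=0$, and $|v_0|\le|v_+|+|\dot h|$. This proves (ii).

*Proof of* (i). We argue by duality. After a translation and a scaling, assume $t=0$ and $\ell=1$. For $\varepsilon>0$ put

$$
\mu_e=\frac{\lambda_e}{|\langle e,\rho\rangle|+\varepsilon},\qquad V\varphi=\sum_e\mu_e\langle e,\varphi\rangle e .
$$

Then $V$ is integrable, symmetric and nonnegative, and $\dot y=V\rho+\varepsilon\sum_e\mu_ee$.

Fix a unit vector $\omega$. For $0<\tau\le1$ let $\varphi_\tau(t)=\frac12(t/\tau-\operatorname{sign}t)\,\omega$ for $|t|\le\tau$, and $\varphi_\tau=0$ elsewhere. Let $\varphi$ minimize

$$
\mathcal J(\varphi)=\int_{-1}^1\big(|\dot\varphi|^2+\langle\varphi,V\varphi\rangle\big)\,dt
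$$

among the functions $\varphi=\varphi_1+\chi$ with $\chi\in W^1_2$ and $\chi(\pm1)=0$. Here $\dot\varphi=\omega/2+\dot\chi$ is the derivative away from $0$. The minimizer exists by coercivity. By its Euler equation, $\psi=\dot\varphi$ is absolutely continuous on $[-1,1]$, and

$$
\dot\psi=\ddot\chi=V\varphi,\qquad \varphi(\pm1)=0,\qquad \varphi(0-)-\varphi(0+)=\omega .
$$

We bound $\varphi$ and $\psi$ independently of $V$. Let $\bar\chi$ be the projection of $\chi$ onto $K$, and put $\nu=\chi-\bar\chi\in N_K(\bar\chi)$. If $\langle e,\nu\rangle>0$, then (3.1) and $|\varphi_1|\le\frac12$ give $\langle e,\varphi\rangle>0$. The same applies to $-e$, so $\langle\nu,V\varphi\rangle\ge0$. By (3.3), $\operatorname{dist}(\chi,K)^2$ is convex. It vanishes at $\pm1$, hence everywhere. Therefore

$$
|\varphi|\le\Phi(\varphi)\le\kappa_1:=\kappa(\kappa+1).
$$

On each of $(-1,0)$ and $(0,1)$, (3.3) and (3.4) give

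$$
(\Phi\circ\varphi)''\ge\sum_e\mu_e|\langle e,\varphi\rangle|\ge|\ddot\varphi| .
$$

For every unit vector $\omega'$, the two functions $\Phi(\varphi)\pm\langle\omega',\varphi\rangle$ are thus convex there, with values in $[0,2\kappa_1]$. Each has variation at most $4\kappa_1$ on each half interval, and so does $\langle\omega',\varphi\rangle$. Convexity also gives $|\varphi(t)|\le\Phi(\varphi(t))\le\kappa_1(1-|t|)$. Consequently

$$
\|\psi\|_1\le8\kappa_1\dim L,\qquad |\psi(\pm1)|\le\kappa_1. \tag{3.5}
$$

Integrating the derivative of $\langle y,\varphi\rangle-\langle\rho,\psi\rangle$ over both half intervals yields

$$
\langle y(0),\omega\rangle=\langle\rho,\psi\rangle\Big|_{-1}^{1}-\int_{-1}^1\langle h,\psi\rangle\,dt+\varepsilon\sum_e\int_{-1}^1\mu_e\langle e,\varphi\rangle\,dt. \tag{3.6}
$$

Put $\lambda=\sum_e\lambda_e$. By the Cauchy–Schwarz inequality and $\varepsilon\mu_e\le\lambda_e$, the square of the last term is at most $\|\lambda\|_1\,\varepsilon\mathcal J(\varphi)$. By minimality,

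$$
\varepsilon\mathcal J(\varphi)\le\varepsilon\mathcal J(\varphi_\tau)\le\frac{\varepsilon}{2\tau}+\frac14\int_{-\tau}^{\tau}\lambda\,dt .
$$

With $\tau=\sqrt\varepsilon$ this tends to zero as $\varepsilon\to0$. Now (3.5) and (3.6) give (i). $\square$

The next lemma connects the cone $\mathcal C(\rho)$ with the maximum condition. Its proof follows the path of the parametric simplex method.

**Lemma 3.3.** *Let $F\subset\mathbb R^m$ be a polytope, $\sigma\in N_F(u)$ and $\sigma'\in N_F(u')$. Then $u-u'$ is a nonnegative combination of vectors $e$ that are parallel to edges of $F$ and satisfy $e^T(\sigma-\sigma')\ge0$.*

*Proof.* Put $\rho=\sigma-\sigma'$. Choose $0=\tau_0<\dots<\tau_l=1$ and vertices $a_1,\dots,a_l$ such that $a_i$ maximizes the linear form $\sigma'+\tau\rho$ on $F$ for all $\tau\in[\tau_{i-1},\tau_i]$. Put $a_0=u'$, and let $F_i$ be the face of maximizers at $\tau_i$.

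For $i<l$, the face $F_i$ contains $a_i$ and $a_{i+1}$, and $a_{i+1}$ maximizes $\rho$ on $F_i$. The set $F_i-a_{i+1}$ lies in the cone generated by the edges of $F_i$ leaving $a_{i+1}$, and $\rho$ is nonpositive on their directions. So $a_{i+1}-a_i$ has the required form. Likewise $a_l$ minimizes $\rho$ on $F_l\ni u$, so $u-a_l$ has this form. Adding these differences proves the lemma. $\square$

### 3.2. Localization in time

Assume (H0)–(H3). Fix $t_0\in[0,1]$, and write $F,F^\pm,L$ for the objects at $t_0$. Let $P$ and $P_L$ be the orthogonal projections onto $\operatorname{lin}F$ and $L$. Define

$$
\beta(w)=Pb(w,u_{t_0}),\qquad R(t)=D\beta(w^*(t))X_1(w^*(t)).
$$

The matrix $R$ is Lipschitz in $t$. For $e,e'\in L$,
$$e^TR(t_0)e'=p^*(t_0)^T[Ge',[f+Gu_{t_0},Ge]](x^*(t_0)).$$
By the Jacobi identity and (H1), $R_0=P_LR(t_0)|_L$ is symmetric. By (H2) it is positive definite.

Give $L$ the scalar product $\langle e,e'\rangle=e^TR_0e'$, with norm $|\cdot|_0$, and choose $\kappa_0\ge1$ with $\kappa_0^{-1}|e|\le|e|_0\le\kappa_0|e|$. Let $\mathcal E$ consist of the $|\cdot|_0$-unit vectors parallel to edges of $F^+$ or $F^-$, and let $C_0$ be the constant of Lemma 3.2. Put $\Theta(t)=R_0^{-1}P_L(R(t)-R(t_0))|_L$.

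There are $\ell,c_0>0$ such that the following hold for $t\in I=[t_0-2\ell,t_0+2\ell]\cap[0,1]$:

- (a) $F_{c_0}(t)\subset F$;
- (b) $Pb_1(w)P=0$ whenever $|w-w^*(t)|\le c_0$;
- (c) if $\pm(t-t_0)\ge0$, then $\sigma^*(t)^T(a^\pm-a)\ge c_0|t-t_0|$ for all vertices $a^\pm$ of $F^\pm$ and all vertices $a$ of $F$ outside $F^\pm$;
- (d) $\kappa_0^2C_0|\Theta(t)|_0\le\frac12$, where $|\Theta(t)|_0$ is the operator norm.

Properties (a) and (d) follow by continuity, and (b) follows from (H1). By (a) and (b), $P\dot\sigma^*=\beta(w^*)$ near $t_0$. This function is continuous and $P\sigma^*(t_0)=0$, so the definition of $F^\pm$ gives (c).

Choose finitely many points $t_i$ whose intervals $(t_i-\ell_i,t_i+\ell_i)$ cover $[0,1]$, and denote their data by $I_i,P_i,\beta_i$. From now on, $\eta\le1$ in (H3) is fixed and smaller than all the corresponding $c_0$. For $\pi\in W^1_1(0,1;\mathbb R^m)$ define

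$$
\|\pi\|_Y=\|\pi\|_\infty+\max_i\|P_i\dot\pi\|_{L_\infty(I_i)},\qquad
\|\pi\|_Z=\|\pi\|_Y+\max_i\|(P_i\pi)''\|_{L_1(I_i)} .
$$

These quantities are $+\infty$ if some $P_i\pi$ is not in $W^1_\infty(I_i)$ or $W^2_1(I_i)$, respectively.

**Theorem 3.4.** *Under* (H0)–(H3) *there is a constant $C$ such that, whenever $u\in\mathcal U_\eta$ and $\sigma^*+\Lambda v+\pi\in N_U(u)$ a.e.,*

$$
\|y\|_\infty\le C\|\pi\|_Y,\qquad \|v\|_1\le C\|\pi\|_Z .
$$

*Proof.* Put $\rho=\Lambda v+\pi$ and $\Gamma=\|\pi\|_Y$, and assume $\Gamma<\infty$.

*Step 1: the bound in Goh's norm.* Since $(\sigma^*+\rho,v)\ge0$, (H3) gives $\alpha\gamma(v)\le(\pi,v)$. Take a smooth partition of unity $\chi_i$ subordinate to the cover. By (a), $v=P_iv$ on $I_i$. Hence $(\pi,v)=(\hat\pi,v)$ with $\hat\pi=\sum\chi_iP_i\pi$. Both $\hat\pi$ and its derivative are bounded by $C\Gamma$, so integration by parts gives

$$
\gamma(v)^{1/2}\le C\Gamma. \tag{3.7}
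$$

*Step 2: removal of transversal switchings.* Fix one of the intervals $I_i$ and return to the notation $t_0,I,P,\beta$. The function $y-Py$ is constant on $I$, so by (3.7) it is bounded there by $C\Gamma$. By (b) and (2.3), on $I$,

$$
\begin{aligned}
P\rho&=PDs(w^*)\theta+Pb_1(w^*)(y-Py)+P\pi,\\
P\dot\rho&=Ry+D\beta(w^*)\theta+P\dot\pi .
\end{aligned} \tag{3.8}
$$

The first line and (2.4) give $\|P\rho\|_{L_\infty(I)}\le C\Gamma$. Therefore the set
$$I'=\{t\in I:\ c_0|t-t_0|\le|U|\,\|P\rho\|_{L_\infty(I)}\}$$
has measure at most $C\Gamma$.

By (c), for almost every $t\in I\setminus I'$ both $u(t)$ and $u^*(t)$ lie in $F^+$ if $t>t_0$, and in $F^-$ if $t<t_0$. So

$$
\tilde y(t)=P_Ly(t_0)+\int_{t_0}^t\mathbf 1_{I\setminus I'}\,v\,d\tau
$$

takes values in $L$. The variation of $y-\tilde y$ on $I$ is at most $C\Gamma$. The same is then true of $y-P_Ly$, and (3.7) gives $|y(t_0)-P_Ly(t_0)|\le C\Gamma$. Thus

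$$
\|y-\tilde y\|_{W^1_1(I)}\le C\Gamma. \tag{3.9}
$$

*Step 3: reduction to the model system.* If $L=\{0\}$, then $\tilde y=0$, and (3.9) already gives both estimates on $I$. Otherwise put $\tilde\rho=R_0^{-1}P_L\rho$, so that $\langle e,\tilde\rho\rangle=e^T\rho$ for $e\in L$. Lemma 3.3, applied to $F^\pm$, shows that $\dot{\tilde y}\in\mathcal C(\tilde\rho)$. By (3.8), the pair $(\tilde\rho,\tilde y)$ solves (3.2) with

$$
h=\Theta\tilde y+h_1,\qquad h_1=R_0^{-1}P_L\big(R(y-\tilde y)+D\beta(w^*)\theta+P\dot\pi\big).
$$

By (2.4), (3.7) and (3.9),
$$\|h_1\|_{L_\infty(I)}\le C\Gamma,\qquad \|\dot h_1\|_{L_1(I)}\le C\|\pi\|_Z .$$

*Step 4: the uniform bound.* If $[t_0-2\ell,t_0+2\ell]$ extends beyond $0$ or $1$, continue $\tilde\rho$ and $\tilde y$ there as constants and put $h=-\tilde y$. Then (3.2) persists. On the added part $|h|\le C\Gamma$, by $y(0)=0$, (3.7) and (3.9). Lemma 3.2(i), (d) and (3.9) now give

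$$
|y(t)|\le\tfrac12\|y\|_\infty+C\Gamma\qquad\text{for }t\in[0,1],\ |t-t_0|\le\ell .
$$

These intervals cover $[0,1]$, so $\|y\|_\infty\le C\Gamma$.

*Step 5: the $L_1$ bound.* Let $\|\pi\|_Z<\infty$. By Step 4, $\tilde y$ and $\dot{\tilde\rho}$ are bounded by $C\Gamma$ on $I$. Since $\Theta$ is Lipschitz, Lemma 3.2(ii) on $I$ and (d) give

$$
\int_I|\dot{\tilde y}|_0\,dt\le\frac12\int_I|\dot{\tilde y}|_0\,dt+C\|\pi\|_Z .
$$

With (3.9) this yields $\|v\|_{L_1(I)}\le C\|\pi\|_Z$. Summing over the cover completes the proof. $\square$

## 4. The Josephy–Newton iteration

### 4.1. The linearized problems

Linearizing the equations of (VI) at $(\bar w,\bar u)$ gives the following problem for $(w,u,\sigma)$:

$$
\text{(LVI)}\qquad
\begin{aligned}
&\dot w=X(\bar w,u)+D_wX(\bar w,\bar u)(w-\bar w),\\
&x(0)=x_{\rm in},\qquad p(1)=-\nabla k(\bar x(1))-\nabla^2k(\bar x(1))(x-\bar x)(1),\\
&\dot\sigma=b(\bar w,u)+D_wb(\bar w,\bar u)(w-\bar w),\\
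&\sigma(1)=s(\bar w(1))+Ds(\bar w(1))(w-\bar w)(1),\\
&\sigma\in N_U(u)\quad\text{a.e.}
\end{aligned}
$$

For $m=1$ this is problem (LVI$^j$) of [10] with the bound multipliers eliminated. If $G$ is constant, then $X_1$ is constant and $b_1=0$, so (LVI) does not depend on $\bar u$.

We measure errors by

$$
d=\|w-w^*\|_\infty+\|y\|_\infty,\qquad N=\|w-w^*\|_{1,1}+\|u-u^*\|_1,
$$

so that $d\le N$. The symbols $\bar v,\bar y,\bar d,\bar N$ refer to $(\bar w,\bar u)$.

Let $\bar u$ be admissible and $\bar d\le\eta$. For each admissible $u$, the linear equations of (LVI) have a unique solution $(w,\sigma)$, which is affine in $u$. Their coefficients are uniformly bounded, so $N\le M_0$ for a fixed constant $M_0$. Put

$$
\xi=w-w^*-Sv,\qquad \pi=\sigma-\sigma^*-\Lambda v .
$$

**Lemma 4.1.** *Assume* (H0)–(H3)*, and let $M>0$. There is $C$ such that, if $\bar u\in\mathcal U_\eta$, $\bar d\le\eta$ and $\bar N\le M$, then $\|\pi\|_\infty\le C\bar d$ for all admissible $u$. For $u\in\mathcal U_\eta$,*

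$$
\|\xi\|_\infty+\|\pi\|_Y\le C\bar d(\bar N+N), \tag{4.1}
$$

$$
\|\xi\|_{1,1}+\|\pi\|_Z\le C(\bar d+d). \tag{4.2}
$$

*If $f,G\in C^{3,1}$, then also*

$$
\|\xi\|_{1,1}+\|\pi\|_Z\le C\big(\bar d(\bar N+N)+d\bar N\big). \tag{4.3}
$$

*If $G$ is constant, then for all continuous $\bar w$ with $\bar d\le\eta$ and all admissible $u$, with no bound on $\bar N$,*

$$
\|\xi\|_\infty+\|\pi\|_Y\le C\bar d(\bar d+d). \tag{4.4}
$$

*Proof.* For a $C^{1,1}$ function $\phi$, put

$$
T[\phi]=\phi(\bar w)+D\phi(\bar w)(w-\bar w)-\phi(w^*)-D\phi(w^*)(w-w^*).
$$

Taylor's formula gives $|T[\phi]|\le C\bar d(\bar d+d)$. Subtracting (VI) and the equations for $Sv$ and $\Lambda v$ from (LVI), we find that $\xi$ solves (2.1) with $r=r_X$ and $r_1=-T[\nabla k](1)$, and that

$$
\dot\pi=D_wb(w^*,u^*)\xi+r_b,\qquad \pi(1)=Ds(w^*(1))\xi(1)+T[s](1).
$$

Here, for $\Psi=X$ or $\Psi=b$,

$$
r_\Psi=T[\Psi(\cdot,u^*)]+\big(\Psi_1(\bar w)-\Psi_1(w^*)\big)v+\big(D\Psi_1(\bar w)(w-\bar w)\big)\bar v. \tag{4.5}
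$$

For constant $G$ only the first term is present, and (2.2) gives (4.4).

In general, (4.5) implies

$$
\|r_\Psi\|_1\le C\big(\bar d(\bar N+N)+d\bar N\big),\qquad \max_t\Big|\int_0^tr_\Psi\Big|\le C\bar d(\bar N+N).
$$

For the second bound, integrate the last term of (4.5) by parts, using $\|\bar y\|_\infty\le\bar d$ and $\|D\Psi_1(\bar w)(w-\bar w)\|_{1,1}\le C(\bar N+N)$. By (2.2) we obtain all the stated bounds on $\xi$, and also
$$\|\pi\|_\infty\le C\bar d(\bar N+N)\le C\bar d .$$

Now let $u\in\mathcal U_\eta$. On $I_i$ the controls $u,\bar u,u^*$ take values in $F(t_i)$. Property (b) therefore gives

$$
P_i\dot\pi=D\beta_i(w^*)\xi+T[\beta_i]\qquad\text{on }I_i. \tag{4.6}
$$

This proves (4.1). Moreover, dropping the index $i$,

$$
\tfrac d{dt}T[\beta]=\big(D\beta(\bar w)-D\beta(w^*)\big)\dot w+\big(\tfrac d{dt}D\beta(\bar w)\big)(w-\bar w)-\big(\tfrac d{dt}D\beta(w^*)\big)(w-w^*).
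$$

Since $D\beta$ is Lipschitz, the $L_1$ norm of this expression is at most $C(\bar d+d)$. This proves (4.2).

If $f,G\in C^{3,1}$, then $\beta\in C^{2,1}$, and the same expression equals

$$
T[D\beta]\,\dot w^*+\big(D\beta(\bar w)-D\beta(w^*)\big)(\dot w-\dot w^*)+D^2\beta(\bar w)[\dot{\bar w}-\dot w^*,\,w-\bar w].
$$

Its $L_1$ norm is at most $C\big(\bar d(\bar d+d)+\bar dN+\bar N(\bar d+d)\big)$, which gives (4.3). $\square$

The restriction $\bar u(t)\in F_\eta(t)$ was used only for (4.6). If all columns of $G$ commute, then $b_1=0$, and any admissible $\bar u$ is allowed.

By (2.4), we can fix $\delta\in(0,\eta]$ such that $\|y\|_\infty\le\delta$ implies $|U|\,\|\Lambda v\|_\infty\le\eta/2$. We call a solution of (LVI) *local* if $\|y\|_\infty\le\delta$.

**Lemma 4.2.** *In either setting of Lemma 4.1, if $\bar d$ is sufficiently small, then* (LVI) *has a local solution, and every local solution satisfies $u\in\mathcal U_\eta$.*

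*Proof.* In both settings $\|\pi\|_\infty\le C\bar d$ for all admissible $u$. So for small $\bar d$, the bound $\|y\|_\infty\le\delta$ implies $|U|\,\|\sigma-\sigma^*\|_\infty\le\eta$. All maximizers of $\sigma(t)$ on $U$ then lie in $F_\eta(t)$. This proves the second assertion.

The set $\mathcal V=\{u\in\mathcal U_\eta:\|y\|_\infty\le\delta\}$ contains $u^*$ and is convex and weakly compact in $L_2$. The map $u\mapsto\sigma[u]$ is affine and continuous from $L_2$ to $W^1_1$, which embeds compactly in $L_2$. Thus $(\sigma[u],u'-u)$ is weakly continuous in $u\in\mathcal V$, affine in $u'$, and zero for $u'=u$. By Ky Fan's inequality [7], these properties give $u\in\mathcal V$ with

$$
(\sigma[u],u'-u)\le0\qquad\text{for all }u'\in\mathcal V. \tag{4.7}
$$

Taking $u'=u^*$ and using (H3), we get $\alpha\gamma(v)\le(\pi,v)\le C\bar d$. Since $\|y\|_\infty^3\le3|U|\,\|y\|_2^2$, it follows that $\|y\|_\infty<\delta$ for small $\bar d$.

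Let $\hat u(t)$ be a measurable choice of a vertex maximizing $\sigma[u](t)$ on $U$. Then $\hat u(t)\in F_\eta(t)$, so $u+\tau(\hat u-u)\in\mathcal V$ for small $\tau>0$. By (4.7), $(\sigma[u],\hat u-u)\le0$. The integrand is nonnegative, so it vanishes a.e. Hence $\sigma[u]\in N_U(u)$ a.e. $\square$

### 4.2. Rates of convergence

The iteration takes as $(w^{j+1},u^{j+1},\sigma^{j+1})$ any local solution of (LVI) at $(w^j,u^j)$. We do not assert that it is unique; the estimates hold for every choice. Let $d_j$ and $N_j$ be the errors of the iterates.

**Theorem 4.3.** *Assume* (H0)–(H3)*, with $\eta$ and $\delta$ fixed as above. For each $M>0$ there are $\varepsilon,C>0$ such that, if $u^0\in\mathcal U_\eta$, $N_0\le M$ and $d_0\le\varepsilon$, then the iteration is well defined and $N_j\to0$. Moreover:*

(i) *For all $j\ge0$,*
$$N_{j+1}\le Cd_j,\qquad d_{j+1}\le Cd_jN_j .$$

(ii) *If $f,G\in C^{3,1}$, the convergence is Q-quadratic in $W^1_1\times L_1$:*
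$$\|w^{j+1}-w^*\|_{1,1}+\|u^{j+1}-u^*\|_1\le C\big(\|w^j-w^*\|_{1,1}+\|u^j-u^*\|_1\big)^2 .$$

(iii) *If $G$ is constant, then with no smoothness beyond* (H0),
$$\|w^{j+1}-w^*\|_\infty+\|y^{j+1}\|_\infty\le C\|w^j-w^*\|_\infty^2 .$$
*In this case it suffices that $w^0$ is continuous with $\|w^0-w^*\|_\infty\le\varepsilon$. For such a start,* (i) *and* (ii) *hold for $j\ge1$.*

*If all columns of $G$ commute, the condition $u^0\in\mathcal U_\eta$ can be replaced by admissibility.*

*Proof.* We may assume $M\ge M_0$. Consider one step from $(\bar w,\bar u)$ with $\bar u\in\mathcal U_\eta$, $\bar N\le M$ and $\bar d\le\varepsilon_1$, where $\varepsilon_1$ is small enough for Lemma 4.2. A local solution exists, and Theorem 3.4 applies to each one. Since $w-w^*=Sv+\xi$, that theorem and (2.4) give

$$
d\le C(\|\xi\|_\infty+\|\pi\|_Y),\qquad N\le C(\|\xi\|_{1,1}+\|\pi\|_Z). \tag{4.8}
$$

By (4.1),

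$$
d\le C\bar d(\bar N+N). \tag{4.9}
$$

As $\bar N,N\le M$, this gives $d\le C\bar d$, and then (4.2) gives $N\le C\bar d$. Inserting the latter bound into (4.9) yields $d\le C\bar d\bar N$. These are the two estimates in (i).

Let $C\ge1$ be their constant, and take $\varepsilon\le\min\{\varepsilon_1/C,\,1/(2C^3)\}$. Induction shows that all steps exist and that, for $j\ge1$,
$$u^j\in\mathcal U_\eta,\qquad d_j\le2^{1-j}C\varepsilon,\qquad N_j\le\min\{M_0,C^2\varepsilon\}.$$
Hence $N_{j+1}\le Cd_j\to0$.

If $f,G\in C^{3,1}$, then (4.3), (4.8) and the bounds $d\le N\le C\bar d$ give $N\le C\bar d\bar N\le C\bar N^2$. This is (ii).

If $G$ is constant, we may take $\bar u=u^*$, so that $\bar d=\|\bar w-w^*\|_\infty$. By (4.4) and (4.8), $d\le C\bar d(\bar d+d)$. For small $\bar d$ this gives $d\le C\bar d^2$, with no use of $\bar N$. After one step we have $u^1\in\mathcal U_\eta$, $N_1\le M_0$ and, after decreasing $\varepsilon$, $d_1\le\varepsilon$. This proves (iii).

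The last assertion follows from the observation after Lemma 4.1. $\square$

In case (iii), part (i) shows that the controls converge R-quadratically in $L_1$. For general $G$ and data that are only $C^{2,1}$, part (i) gives $d_{j+1}\le C^2d_jd_{j-1}$, so the R-order is at least $(1+\sqrt5)/2$.

We now compare with [10]. There $m=1$, $U=[-1,1]$, $G=g$, and (H0) is supplemented by two assumptions.

- There are $0<\tau_1<\tau_2<1$ such that $\sigma^*\ne0$ outside $[\tau_1,\tau_2]$, and $u^*$ stays at a positive distance from $\pm1$ on $(\tau_1,\tau_2)$.
- Goh's form $\Omega$ on $L_2\times\mathbb R$, which satisfies $Q(v)=2\Omega(y,y(1))$, is coercive on the pairs $(y,c)$ with $y=0$ on $[0,\tau_1]$ and $y=c$ on $[\tau_2,1]$.

That paper also proposes an inexact subproblem (LVI$^j_G$). Undoing its Goh transformation, as in [10, Lemma 3.1], turns it into (LVI) with the extra term

$$
\Delta=DX_1(\bar w)\big(\dot{\bar w}-X(\bar w,\bar u)\big)\,(y-\bar y)
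$$

on the right-hand side of the equation for $w$.

**Corollary 4.4.** *Under the assumptions of* [10] *just listed, Theorem 4.3 applies, whether or not $g$ is constant. If $u^0$ is admissible and $N_0$ is sufficiently small, then the iteration with local solutions of* (LVI$^j_G$) *is also well defined, converges, and satisfies* (i) *and* (ii).

*Proof.* Condition (H1) is trivial for $m=1$. We have $L(t)=\mathbb R$ on $[\tau_1,\tau_2]$ and $L(t)=\{0\}$ elsewhere. Coercivity of $\Omega$ implies that $R=p^{*T}[g,[f,g]](x^*)$ is bounded below by a positive constant near $[\tau_1,\tau_2]$ [10, Lemma 4.3]. This gives (H2).

Given $\nu>0$, take $\eta$ so small that every $u\in\mathcal U_\eta$ equals $u^*$ outside $[\tau_1-\nu,\tau_2+\nu]$. Write $y=y_0+y_1$, where $y_0$ equals $0$, $y$ and $y(1)$ on the three arcs. Then $y_1$ is supported in two strips of length $\nu$, so $\|y_1\|_1\le\sqrt{2\nu}\|y_1\|_2$.

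The form $\Omega$ is $\frac12\int Ry^2$ plus terms in which at least one factor is $c$ or the transformed state, and the latter is bounded by $C\|y\|_1$; see [10, (2.12), (2.13)]. Since $|y_0|\le|y(1)|$ on the strips,

$$
\Omega(y,y(1))=\Omega(y_0,y(1))+\tfrac12\int_0^1Ry_1^2\,dt+O(\sqrt\nu)\big(\|y_0\|_2^2+\|y_1\|_2^2+|y(1)|^2\big).
$$

For small $\nu$ this gives (H3).

For the inexact step, $\|\Delta\|_1\le C\bar N(\bar d+\|y\|_\infty)$. Thus $N$ remains bounded, and each bound on $\xi$ and $\pi$ in Lemma 4.1 acquires at most the extra term $C\bar N(\bar d+d)$. Estimates (4.2) and (4.3) keep their form. The proof of Lemma 4.2 applies with $\|\pi\|_\infty\le C\bar N$. For small $\bar N$, the new term $C\bar Nd$ in (4.9) is absorbed on the left. The rest of the proof is unchanged, and its induction keeps $N_j$ small. $\square$

## 5. Examples

### 5.1. Tracking with a polyhedral velocity constraint

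Consider

$$
\min\ \int_0^1\phi(t,x)\,dt+k_0(x(1)),\qquad \dot x=u\in U,\qquad x(0)=x_{\rm in},
$$

with $C^{2,1}$ data and any polytope $U\subset\mathbb R^m$. Suppose that $\nabla^2_{xx}\phi$ and $\nabla^2k_0$ are positive definite along an extremal. Adding time and running cost as states gives a problem (CP) with constant $G$, so (H1) holds. The form in (H2) is $e^T\nabla^2_{xx}\phi\,e$, and

$$
Q(v)=\int_0^1y^T\nabla^2_{xx}\phi\,y\,dt+y(1)^T\nabla^2k_0\,y(1).
$$

Hence (H2) and (H3) hold. Theorem 4.3(iii) applies with no knowledge of the arcs and with no sign or dominance condition on the off-diagonal entries of $\nabla^2_{xx}\phi$.

### 5.2. Commutation along the trajectory is not enough

For noncommuting fields, certain cubic terms are of the same order as $\gamma$; cf. [6]. The following example uses such a term. Let $U$ be the triangle with vertices $a_1=(1,1)$, $a_2=(0,-2)$, $a_3=(-1,1)$, and let

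$$
\dot x_1=u_1,\quad \dot x_2=u_2,\quad \dot x_3=\tfrac12(x_1^2+x_2^2)+x_1^2u_2,\quad x(0)=0,\qquad k=x_3+\tfrac12(x_1^2+x_2^2).
$$

Then $p_3=-1$, $\sigma=(p_1,\,p_2-x_1^2)$, and

$$
\dot\sigma=\big(x_1(1+2u_2),\ x_2-2x_1u_1\big). \tag{5.1}
$$

The control $u^*=0$ is extremal, with $x^*=0$ and $\sigma^*=0$. We have $Q=\gamma$, so (H3) holds. With $u_t=u^*(t)$, the form in (H2) equals $|e|^2$. The bracket of the two control fields is $(0,0,2x_1)$, which vanishes along $x^*$ but not near it.

The following functions solve (5.1) and the first two state equations on $[0,3]$. In each row $0\le\tau\le1$.

| $t$ | $u$ | $(x_1,x_2)$ | $\sigma$ |
|---|---|---|---|
| $\tau$ | $a_1$ | $(\tau,\tau)$ | $\frac12\tau^2(3,-1)$ |
| $1+\tau$ | $a_2$ | $(1,1-2\tau)$ | $(\frac32-3\tau,\ -\frac12+\tau-\tau^2)$ |
| $3-\tau$ | $a_3$ | $(\tau,-\tau)$ | $\frac12\tau^2(-3,-1)$ |

The triple $(\sigma^Ta_1,\sigma^Ta_2,\sigma^Ta_3)$ equals $\tau^2(1,1,-2)$ in the first row and $\tau^2(-2,1,1)$ in the third. In the second row, $\sigma^T(a_2-a_1)=3\tau^2$ and $\sigma^T(a_2-a_3)=3(1-\tau)^2$. So the maximum condition holds throughout.

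Extend $u,x_1,x_2,\sigma$ by zero for $t>3$. For $0<\lambda\le\frac13$, the functions
$$u(t/\lambda),\qquad \lambda(x_1,x_2)(t/\lambda),\qquad \lambda^2\sigma(t/\lambda)$$
define a solution of (VI) on $[0,1]$ with $0<N=O(\lambda)$. Each such solution solves the problem (LVI) formed at itself. Hence there are constant Newton sequences, distinct from the reference extremal, that start arbitrarily close to it in $W^1_1\times L_1$. The conclusion of Theorem 4.3 therefore fails if (H1) is required only along $x^*$ and (H2) is read with $u_t=u^*(t)$.
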